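# Sharp Bounds on the Minimal Polynomial for Multiple Recursion Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Barth and Manteuffel showed that, in the absence of breakdown, a conjugate gradient method can be carried out with a short recursion whenever $Q(A)=A^\dagger q(A)-p(A)$ has low rank for polynomials $p$ and $q$ of low degree. For $Q(A)=0$ they bounded the degree $d(A)$ of the minimal polynomial of $A$, in six cases. In this paper, we find the exact bound for every rank. Let $p$ and $q$ be coprime, let the larger of their degrees be $n\ge2$, and let $Q(A)$ have rank $\kappa$. We show that $d(A)$ exceeds the number of solutions of $\bar zq(z)=p(z)$ by at most $(n+1)\kappa$, so that $d(A)\le 5n-5+(n+1)\kappa$. The matrix $A$ need not be normal or diagonalizable. We then determine the largest possible value of $d(A)$ in each of the six cases, for every $\kappa$ and every pair of degrees with $n\geq 2$.

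## 1 Introduction

### 1.1 Motivation

Consider an $N\times N$ linear system
$$A\underline x=\underline b,$$
and a Hermitian positive definite (HPD) matrix $B$. The conjugate gradient method CG$(B,A)$ minimizes the $B$-norm of the error over growing Krylov subspaces. In exact arithmetic it ends within $d(A)$ steps, where $d(A)$ is the degree of the minimal polynomial of $A$. A short recursion for its direction vectors is therefore most useful when $d(A)$ is large.

Faber and Manteuffel [5] determined when a recursion of the classical form exists. Barth and Manteuffel ([1],[2]) studied the more general $(\ell,m)$ recursion
$$\underline p_{i+1}=\sum_{j=i-m}^{i}\beta_{i,j}A\underline p_j-\sum_{j=i-\ell}^{i}\sigma_{i,j}\underline p_j .$$
Their sufficient condition [1, Theorem 4.2] asks that
$$Q(A)=A^\dagger q(A)-p(A)\tag{1}$$
have low rank for some polynomials $p$ and $q$ of low degree, where $A^\dagger$ is the $B$-adjoint of $A$. Further algorithms for such matrices are given by Beckermann, Mertens and Vandebril [3]. It is natural to ask how large $d(A)$ can be under this condition.

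Let $p$ and $q$ be coprime of degrees $\ell$ and $m$, and put $r=p/q$ and $n=\max(\ell,m)$. If $Q(A)=0$, then $A$ is called $B$-normal$(\ell,m)$. It is then diagonalizable, and its eigenvalues lie in
$$S(r)=\{z\in\mathbb C:\ \bar z=r(z)\}.$$
For $n\ge2$, Theorem 4.1 of [1] bounds $d(A)$ by $n^2$ or $n^2+1$, according to six cases. Liesen [11] improved this by means of the bound $|S(r)|\le 5n-5$ of Khavinson and Neumann [8], which is attained by examples of Rhie [17]. Bounds that depend on both degrees, and examples attaining them, appear in ([6],[9],[10],[12],[14]).

All of these results concern $Q(A)=0$. If $Q(A)$ has rank $\kappa>0$, then $A$ need not be normal and its eigenvalues need not lie in $S(r)$, so the theorem of Khavinson and Neumann no longer applies to them. The argument of [1] can be adapted to give $d(A)\le n^2+1+(n+1)\kappa$ (see Remark 3.1). We know of no sharper published bound. We will prove that for $n\ge2$,
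$$d(A)\le |S(r)|+(n+1)\kappa ,\tag{2}$$
and that equality is attained for every $\kappa$ whenever $z\mapsto\overline{r(z)}$ has an attracting fixed point in $\mathbb C$. This leads to the exact maximum of $d(A)$ in all six cases.

Section 2 reviews the equation $\bar z=r(z)$ and constructs the rational functions needed for sharpness. Section 3, which can be read independently, proves (2) and shows when it is attained. Section 4 gives the exact bounds and applies them to $(\ell,m)$ recursions. Section 5 summarizes the results.

### 1.2 Notation

The following notation is used in all sections.

| Symbol | Meaning |
|---|---|
| $\underline x,\underline y,\dots$ | Vectors. |
| $\langle\cdot,\cdot\rangle_B$ | The inner product $\langle\underline x,\underline y\rangle_B=\underline y^*B\underline x$. |
| $A^\dagger$ | The $B$-adjoint, $B^{-1}A^*B$. |
| $\Sigma(A)$, $d(A)$ | Spectrum of $A$, and degree of its minimal polynomial. |
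| $\bar h$ | The rational function $h$ with its coefficients conjugated. |
| $r$, $n$ | $r=p/q$ in lowest terms, and $n=\max(\deg p,\deg q)$. |
| $f$, $f^2$ | The anti-rational map $f(z)=\overline{r(z)}$ of the Riemann sphere, and $f\circ f$. |
| $S(r)$ | The set of finite fixed points of $f$. |
| $\nu(A)$ | $\sum_{\lambda\in S(r)}\dim\operatorname{Ker}(A-\lambda I)$. |

## 2 The equation $\bar z=r(z)$

### 2.1 Counting fixed points

In this section $n\ge2$. The map $f^2=\bar r\circ r$ is rational of degree $n^2$, so it has $n^2+1$ fixed points, counted with multiplicity. A fixed point of $f$ is attracting, neutral or repelling according as $|r'|$ is less than, equal to or greater than 1 there. At infinity a local coordinate is used. The following count goes back to ([8],[9]); see also ([6],[10]).

**LEMMA 2.1.** *Suppose that $s$ fixed points of $f$ on the sphere are not repelling. Each of them is the limit of the orbit of a critical point of $f$. The total number of fixed points is at most $n-1+2s$, with equality if none is neutral.*

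*Proof.* A fixed point that is not repelling has multiplier $|r'|^2\in[0,1]$ for $f^2$. By Fatou's theorem [15], it attracts a critical point $c$ of $f^2$. Either $c$ or $f(c)$ is critical for $f$, which proves the first claim.

By the Lefschetz formula, the indices of the fixed points of $f$ sum to $1-n$. The Jacobian of $z-f(z)$ is $1-|r'|^2$, so attracting points have index $1$ and repelling points have index $-1$. At a neutral point the derivative of $z-f(z)$ has rank one, so the index is $-1$, $0$ or $1$. Hence at most $n-1+s$ fixed points are repelling, with equality if none is neutral. ∎

### 2.2 Critically fixed maps

We use the following result of Lodge, Luo and Mukherjee [13, Theorem 1.1] and Geyer and Hlushchanka [7, Theorems A and 6.2].

**THEOREM 2.1.** *Let $\Gamma$ be a simple, 2-connected plane graph with $n+1\ge3$ vertices. There is an anti-rational map of degree $n$ that fixes all of its critical points, and whose fixed internal rays form a plane graph $\Lambda_0$ dual to $\Gamma$. The vertices of $\Lambda_0$ are the critical points, and one of local degree $k$ has valence $k+1$. Each edge of $\Lambda_0$ is mapped homeomorphically onto itself.*

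For $2\le k\le n$, choose $\Gamma$ as follows. Triangulate a polygon $x_0x_1\cdots x_k$ by the diagonals from $x_1$. Then, $n-k$ times, insert a new vertex in an inner triangle and join it to the three corners. The graph has an outer face with $k+1$ sides, and $2n-k-1$ inner triangles. Among $x_1,\dots,x_k$, only $x_1$ and $x_k$ are adjacent to $x_0$.

Denote the resulting map by $f_{n,k}$. It has a fixed critical point $c$ of local degree $k$, dual to the outer face, and $2n-k-1$ further fixed critical points. By Lemma 2.1, it has exactly
$$5n-2k-1\tag{3}$$
fixed points, none of them neutral.

### 2.3 A critical point of period two

When $q(0)=0$ and $\deg p<\deg q$, the map $f$ exchanges $0$ and $\infty$. For this case we need a modification of $f_{n,k}$. The construction is a tuning in the sense of Douady and Hubbard. The use of invariant arcs to exclude obstructions follows an idea of Pilgrim and Tan [16].

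**LEMMA 2.2.** *For $2\le k\le n$, there is an anti-rational map of degree $n$ with a critical point of local degree $k$ and exact period two, whose other $2n-k-1$ critical points are fixed. It has exactly $5n-2k-3$ fixed points, none of them neutral.*

*Proof.* The count follows from Lemma 2.1, so only existence must be shown. We construct a topological model and then apply Thurston's theorem.

*The model.* Write $f_0=f_{n,k}$. Choose a Böttcher coordinate $|z|<1$ on the immediate basin of $c$ in which $f_0(z)=-\bar z^k$. We may arrange that the face $X_0$ of $\Lambda_0$ dual to $x_0$ meets this basin in the sector $|\arg z|<\pi/(k+1)$. Fix $0<\eta<\epsilon<1/2$, and put
$$\Delta=\{|z|<1/2\},\qquad v=\epsilon,\qquad \alpha=[0,\epsilon].$$
Two edges of $X_0$ end at $c$. Remove their parts in $|z|<\eta$, and join what remains by the arc of $|z|=\eta$ inside the sector. Call the resulting edge $e_0$.

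The map $f_0$ is injective on $e_0$, and $f_0(e_0)$ coincides with $e_0$ outside $\Delta$. The segment $\alpha$ crosses $e_0$ once, and $f_0(\alpha)=[-\epsilon^k,0]$ crosses $f_0(e_0)$ once. In both cases the right endpoint of the segment lies on the side of the sector. Thus there is a homeomorphism $h$ of the sphere, equal to the identity outside $\Delta$, which takes $f_0(e_0)$ to $e_0$ and $f_0(\alpha)$ to $\alpha$, with $h(-\epsilon^k)=0$ and $h(0)=\epsilon$.

Let $\varphi=h\circ f_0$. This branched cover has the same critical points as $f_0$. It exchanges $c$ and $v$, maps $\alpha$ homeomorphically onto itself, and fixes the other critical points. Its postcritical set $P$ consists of the critical points and $v$.

Form $\Lambda$ from $\Lambda_0$ by deleting $c$ and its edges, and adding $e_0$. Then $\varphi$ maps each edge of $\Lambda$ homeomorphically onto itself. The graph $\Lambda$ is connected, because the dual graph of a triangulated disk is connected. Its faces are therefore disks. The point $v$ lies in the face $X$ that comes from $X_0$. The point $c$ lies in the face $Y$ obtained by merging the faces dual to $x_1,\dots,x_k$. By the choice of $\Gamma$, $e_0$ is the only edge between $X$ and $Y$.

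*Reduction to curves of degree one.* A simple closed curve in the complement of $P$ is *essential* if it has at least two points of $P$ on each side. The orbifold of $\varphi^2$ is hyperbolic, since $P$ consists of at least three periodic critical points of $\varphi^2$. By Thurston's theorem [4], $\varphi^2$ is equivalent to a rational map unless there is a finite set $\mathcal E$ of disjoint, non-isotopic essential curves for which the matrix
$$M_{\gamma'\gamma}=\sum_{\delta}\frac1{\deg(\varphi^2:\delta\to\gamma)},\qquad \gamma,\gamma'\in\mathcal E,$$
has spectral radius at least 1. Here $\delta$ runs over the components of $\varphi^{-2}(\gamma)$ isotopic to $\gamma'$ relative to $P$. Suppose that $\mathcal E$ exists. Passing to a subset, we may assume that $M$ is irreducible.

Let $|\gamma|$ be the least number of intersections with $\Lambda$ in the isotopy class of $\gamma$, and take representatives that attain it. Each face contains at most one point of $P$, so $|\gamma|>0$ for essential curves. Since $\varphi$ is a bijection of $\Lambda$,
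$$\sum_\delta|\delta|\le\sum_\delta\#(\delta\cap\Lambda)=|\gamma|,\tag{4}$$
where $\delta$ runs over the components of $\varphi^{-1}(\gamma)$, or over those of $\varphi^{-2}(\gamma)$.

It follows that $\sum_{\gamma'}|\gamma'|M_{\gamma'\gamma}\le|\gamma|$. Pairing with the positive Perron vector of $M$ shows that equality holds for every $\gamma$. Hence all the components counted in $M$ have degree one. A curve $\gamma\in\mathcal E$ with least $|\gamma|$ has exactly one such component $\delta$, and $|\delta|=|\gamma|$. By irreducibility, every curve of $\mathcal E$ has this least value, and every curve of $\mathcal E$ is isotopic to one of these components $\delta$.

*The curves avoid $\alpha$.* Take such a pair $\gamma,\delta$. The curve $\delta$ meets $\varphi^{-2}(\Lambda)$ in exactly $|\gamma|$ points, and it meets $\Lambda$ in at least $|\gamma|$ points. Therefore
$$\delta\cap\varphi^{-1}(\Lambda)\subset\Lambda.\tag{5}$$
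By (4), the curve $\gamma_1=\varphi(\delta)$ satisfies $|\delta|\le|\gamma_1|\le\#(\gamma_1\cap\Lambda)\le|\gamma|$. So it too has the least possible number of intersections with $\Lambda$.

Let $X'\subset Y$ and $Y'\subset X$ be the faces of $\varphi^{-1}(\Lambda)$ that contain $c$ and $v$. They are mapped onto $X$ and $Y$ respectively, and they contain the two halves of $\alpha\setminus e_0$. An edge of $\Lambda$ that borders $X'$ or $Y'$ is mapped to itself, so it borders both $X$ and $Y$. It must be $e_0$.

Suppose that $\delta$ meets $\alpha$. By (5), it crosses $e_0$, and it contains an arc $\beta$ in $X'$ with both ends on $e_0$. Close $\beta$ to a loop along $e_0$. Its image is a simple loop made of an arc of $\gamma_1$ in $X$ and a piece of $e_0$. This loop must surround $v$, for otherwise $\gamma_1$ could be moved to lower its number of intersections with $\Lambda$. However, $\varphi:X'\to X$ is a $k$-fold cover branched only at $c$, so the winding number of the image loop about $v$ is a multiple of $k\ge2$. This contradiction shows that $\delta$ avoids $\alpha$.

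*Conclusion.* We may now move all curves of $\mathcal E$ outside $\Delta$. Since $f_0(\Delta)\subset\Delta$, such curves have the same preimages under $\varphi^2$ and $f_0^2$. None of them is isotopic to $\partial\Delta$, because the only essential preimage of $\partial\Delta$ has degree $k^2$. They therefore remain essential relative to $P\setminus\{v\}$, the postcritical set of $f_0$.

Consequently, some essential curve has a preimage of degree one, under an iterate of $f_0^2$, that is isotopic to itself. This is impossible, since such a lift has strictly smaller hyperbolic length in the complement of $P\setminus\{v\}$.

Thus $\varphi^2$ is equivalent to a rational map, and its pullback map on Teichmüller space has a unique fixed point [4]. The pullback map of $\varphi$ commutes with it, and so fixes the same point. This means that $\varphi$ is equivalent to an anti-rational map (cf. [7, Theorem 4.17]). ∎

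## 3 Low rank perturbations of $B$-normal$(\ell,m)$ matrices

### 3.1 A normalized form

We first assume that $n\ge1$, that
$$r(z)=c_0+\sum_{j=1}^n\frac{c_j}{z-\zeta_j},\qquad f^2(\infty)\ne\infty,\tag{6}$$
with distinct $\zeta_j$ and $c_1,\dots,c_n\ne0$, and that
$$A-\zeta_jI\ \text{ and }\ r(A)-\bar\zeta_jI\ \text{ are invertible for all } j.\tag{7}$$
These assumptions also hold for the pair $(A^\dagger,\bar r)$. Define
$$R=r(A),\qquad F=A^\dagger-R,\qquad \tau(z)=\bar r(r(z))-z,\qquad T=\tau(A).$$
Since $A=\bar r(A^\dagger)+F^\dagger$, the resolvent identity yields
$$T=\sum_{j=1}^n\bar c_j\,(A^\dagger-\bar\zeta_jI)^{-1}F\,(R-\bar\zeta_jI)^{-1}-F^\dagger.\tag{8}$$
Therefore $\operatorname{Ker}T$ contains the subspace
$$\mathcal Y=\{\underline y:\ F^\dagger\underline y=0,\ \ F(R-\bar\zeta_jI)^{-1}\underline y=0,\ \ j=1,\dots,n\}.$$

The next lemma shows that $\mathcal Y$ fills at most half of $\operatorname{Ker}T$, apart from a contribution of $S(r)$. Its last step is a standard count of neutral subspaces for an indefinite inner product (cf. [18]).

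**LEMMA 3.1.** *Under (6) and (7),*
$$2\dim\mathcal Y\le\dim\operatorname{Ker}T+\nu(A).$$

*Proof.* Let $Z$ be the set of fixed points of $f^2$. By (6), it is a finite subset of $\mathbb C$, namely the zero set of $\tau$. The map $f$ is an involution of $Z$. Let $\mathcal O$ be the ring of rational functions without poles in $Z$. For $h\in\mathcal O$, the operator $h(A)$ is defined on $\operatorname{Ker}T$, and it vanishes there if $h\in\tau\mathcal O$. Put
$$h^\sharp(z)=\bar h(r(z)).$$
This defines a conjugate linear ring homomorphism of $\mathcal O$. We have $h^{\sharp\sharp}(z)=h(z+\tau(z))$ and $\tau^\sharp(z)=r(z+\tau(z))-r(z)$. Hence $h^{\sharp\sharp}-h$ and $\tau^\sharp$ belong to $\tau\mathcal O$.

We claim that
$$\langle h(A)\underline x,\underline y\rangle_B=\langle\underline x,h^\sharp(A)\underline y\rangle_B,\qquad \forall h\in\mathcal O,\quad \forall\underline x,\underline y\in\mathcal Y.\tag{9}$$
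For $h\in\tau\mathcal O$, both sides are zero. Next, let $\mathcal G$ be the span of $1$ and the functions $1/(z-\zeta_j)$. If $\underline y\in\mathcal Y$, then $A^\dagger$ and $R$ agree on $(R-\bar\zeta_jI)^{-1}\underline y$, so this vector equals $(A^\dagger-\bar\zeta_jI)^{-1}\underline y$. Thus
$$g(A)^\dagger\underline y=g^\sharp(A)\underline y,\qquad\forall g\in\mathcal G.$$
For $g_1,g_2\in\mathcal G$ and $\underline x,\underline y\in\mathcal Y$, it follows that
$$\langle g_1(A)g_2^\sharp(A)\underline x,\underline y\rangle_B=\langle g_2(A)^\dagger\underline x,\,g_1^\sharp(A)\underline y\rangle_B=\langle\underline x,\,g_2(A)g_1^\sharp(A)\underline y\rangle_B .$$
This is (9) for $h=g_1g_2^\sharp$.

These products span $\mathcal O$ modulo $\tau\mathcal O$. Indeed, for all but finitely many $\xi\in\mathbb C$,
$$\frac{\tau(\xi)-\tau(z)}{\xi-z}=\frac{r(\xi)-r(z)}{\xi-z}\cdot\frac{\bar r(r(\xi))-\bar r(r(z))}{r(\xi)-r(z)}-1 .$$
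By (6), as functions of $z$, the first factor lies in $\mathcal G$ and the second is $g_2^\sharp$ for some $g_2\in\mathcal G$. Since $\tau(\xi)\neq0$, the function $1/(\xi-z)$ is a combination of such products modulo $\tau\mathcal O$. If the numerator of $\tau$ has degree $t$, then $\mathcal O/\tau\mathcal O$ has dimension $t$. Any $t$ of the functions $1/(\xi-z)$ are independent in this quotient, because a nontrivial combination of them has a nonzero numerator of degree less than $t$. This proves (9).

Let $\mathcal M\subset\operatorname{Ker}T$ be the smallest $A$-invariant subspace containing $\mathcal Y$. For $\underline u=\sum_jk_j(A)\underline x_j$ and $\underline v=\sum_ih_i(A)\underline y_i$, with $k_j,h_i\in\mathcal O$ and $\underline x_j,\underline y_i\in\mathcal Y$, define
$$[\underline u,\underline v]=\sum_i\langle h_i^\sharp(A)\underline u,\underline y_i\rangle_B=\sum_j\langle\underline x_j,k_j^\sharp(A)\underline v\rangle_B .$$
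The two sums agree by (9). The first does not depend on how $\underline u$ is represented, and the second does not depend on how $\underline v$ is represented. So $[\cdot,\cdot]$ is a well defined Hermitian form on $\mathcal M$. It equals $\langle\cdot,\cdot\rangle_B$ on $\mathcal Y$, and it satisfies
$$[\underline u,h(A)\underline v]=[h^\sharp(A)\underline u,\underline v].\tag{10}$$

We now construct a large subspace on which this form vanishes. For $\lambda\in Z$, let $\mathcal M_\lambda$ be the generalized eigenspace of $A$ in $\mathcal M$. Taking $h=(z-\mu)^N$ in (10), we see that $[\mathcal M_\lambda,\mathcal M_\mu]=0$ unless $\mu=f(\lambda)$. For each pair $\{\lambda,f(\lambda)\}\subset Z$ with $f(\lambda)\ne\lambda$, select one of the two spaces whose dimension is at least that of the other. For each $\lambda\in S(r)$, select
$$\mathcal J_\lambda=\sum_{j\ge1}\Big((A-\lambda I)^j\mathcal M_\lambda\cap\operatorname{Ker}(A-\lambda I)^j\Big).$$
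The form vanishes on $\mathcal J_\lambda$. To see this, let $(A-\lambda I)^i\underline u=0$ and $\underline v=(A-\lambda I)^j\underline w$ with $i\le j$. Then
$$[\underline u,\underline v]=[(R-\bar\lambda I)^j\underline u,\underline w]=0,$$
because $z-\lambda$ divides $r(z)-\bar\lambda$. A Jordan block of order $b$ contributes $\lfloor b/2\rfloor$ to $\dim\mathcal J_\lambda$, and at most $\nu(A)$ Jordan blocks in $\mathcal M$ have an eigenvalue in $S(r)$.

The sum $\mathcal J$ of the selected spaces therefore satisfies $[\mathcal J,\mathcal J]=0$ and $2\dim\mathcal J\ge\dim\mathcal M-\nu(A)$. The form is positive definite on $\mathcal Y$, so $\mathcal Y\cap\mathcal J=\{0\}$. We conclude that
$$2\dim\mathcal Y\le2\dim\mathcal M-2\dim\mathcal J\le\dim\operatorname{Ker}T+\nu(A).\qquad∎$$

### 3.2 A rank inequality

The set $S(r)$ is finite unless $f^2$ is the identity. In that case $n=1$, and $f$ is either the reflection in a line or circle, or an antipodal map $z\mapsto z_0-t/(\bar z-\bar z_0)$ with $t>0$. The reflections correspond to the shifted and scaled Hermitian and unitary matrices, for which $d(A)$ is unbounded. They are the only exceptions to the following theorem.

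**THEOREM 3.1.** *Let $p$ and $q$ be coprime, and suppose that $S(r)$ is finite, as it is whenever $n\ge2$. For every $N\times N$ matrix $A$ and every HPD matrix $B$,*
$$N-\sum_{\lambda\in S(r)}\dim\operatorname{Ker}(A-\lambda I)\le(n+1)\operatorname{Rank}Q(A).\tag{11}$$
*In particular, $d(A)\le|S(r)|+(n+1)\operatorname{Rank}Q(A)$.*

*Proof.* Let $\kappa=\operatorname{Rank}Q(A)$. If $r$ is a constant $\bar z_0$, then $Q(A)$ is a nonzero multiple of $(A-z_0I)^\dagger$, and (11) is an equality. If $f$ is an antipodal map, then $Q(A)$ is a nonzero multiple of $(A-z_0I)^\dagger(A-z_0I)+tI$, so $\kappa=N$. We may therefore assume that $n\ge1$ and that $f^2$ is not the identity.

Choose $a\in\mathbb C$ that is not a critical value of $f$, is not fixed by $f^2$, and lies outside $\Sigma(A)\cup f(\Sigma(A))\cup f^2(\Sigma(A))$. Put
$$\hat A=(A-aI)^{-1},\qquad \hat r(z)=\frac1{r(a+1/z)-\bar a}.$$
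This conjugates $f$ by $z\mapsto1/(z-a)$, so $n$ and $\nu$ are unchanged. The new pair satisfies (6) and (7). Moreover,
$$\hat A^\dagger-\hat r(\hat A)=-(A^\dagger-\bar aI)^{-1}\,Q(A)\,\big(p(A)-\bar aq(A)\big)^{-1}$$
has rank $\kappa$. Thus we may assume (6), (7) and $\operatorname{Rank}F=\kappa$.

Write $F=V^\dagger U$, where $U,V:\mathbb C^N\to\mathbb C^\kappa$ are surjective and $\mathbb C^\kappa$ carries the Euclidean inner product. Then (8) reads $T=\Phi^\dagger\Psi$, where $\Phi,\Psi:\mathbb C^N\to\mathbb C^{(n+1)\kappa}$ are given by
$$\begin{aligned}
\Phi\underline x&=\big(-U\underline x,\ c_1V(A-\zeta_1I)^{-1}\underline x,\ \dots,\ c_nV(A-\zeta_nI)^{-1}\underline x\big),\\
\Psi\underline y&=\big(V\underline y,\ U(R-\bar\zeta_1I)^{-1}\underline y,\ \dots,\ U(R-\bar\zeta_nI)^{-1}\underline y\big).
\end{aligned}$$
We have $\operatorname{Ker}\Psi=\mathcal Y$. Let $\mathcal X=\operatorname{Ker}\Phi$. Sylvester's inequality
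$$\operatorname{Rank}T\ge\operatorname{Rank}\Phi+\operatorname{Rank}\Psi-(n+1)\kappa$$
can be rearranged as
$$N\le(n+1)\kappa+\dim\mathcal X+\dim\mathcal Y-\dim\operatorname{Ker}T.\tag{12}$$

Since $A$ and $R^\dagger$ agree on $\operatorname{Ker}F^\dagger$, the condition $F^\dagger(A-\zeta_jI)^{-1}\underline x=0$ is equivalent to $F^\dagger(R^\dagger-\zeta_jI)^{-1}\underline x=0$. Therefore
$$\mathcal X=\{\underline x:\ F\underline x=0,\ \ F^\dagger(R^\dagger-\zeta_jI)^{-1}\underline x=0,\ \ j=1,\dots,n\}.$$
This is the space $\mathcal Y$ belonging to the pair $(A^\dagger,\bar r)$. For that pair, $T$ is replaced by $T^\dagger$ and $S(r)$ by its complex conjugate, so $\dim\operatorname{Ker}T$ and $\nu$ are the same. Applying Lemma 3.1 to both pairs, we obtain
$$\dim\mathcal X+\dim\mathcal Y\le\dim\operatorname{Ker}T+\nu(A).$$
Substitution into (12) yields (11).

Finally, only one Jordan block for each eigenvalue contributes to $d(A)$. Hence $d(A)\le N-\nu(A)+|S(r)|$. ∎

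**REMARK 3.1.** *The function $\tau$ is the one used in the proof of [1, Theorem 4.1]. Equation (8) alone gives $\operatorname{Rank}T\le(n+1)\kappa$, and hence $d(A)\le n^2+1+(n+1)\kappa$. That bound counts all fixed points of $f^2$. Lemma 3.1, which uses the definiteness of $B$, removes the points of period two and the multiplicities.*

### 3.3 Matrices that attain the bound

**THEOREM 3.2.** *Suppose that $n\ge2$ and that $f$ has an attracting fixed point in $\mathbb C$. For every $\kappa\ge0$, there are a matrix $A$ and an HPD matrix $B$ such that $\operatorname{Rank}Q(A)=\kappa$ and $A$ has $|S(r)|+(n+1)\kappa$ distinct eigenvalues. If $0\notin S(r)$, then $A$ can be taken nonsingular.*

*Proof.* Choose $a\ne f(\infty)$ close to the attracting fixed point. For all $t$ in some open interval of positive numbers, $f$ maps the disk $|z-a|^2\le t$ into its interior. The function
$$u(z)=(z-a)(r(z)-\bar a)$$
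has degree $n+1$ and a pole at infinity. For all but finitely many $t$, the equation $u(z)=t$ has $n+1$ distinct finite solutions $\lambda_0,\dots,\lambda_n$, none of them in $S(r)\cup\{0\}$. On the disk we have $|u|<t$. Hence the numbers $\mu_i=\lambda_i-a$ satisfy $|\mu_i|^2>t$.

Let $A_t=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$, and define
$$(B_t)_{ij}=\frac1{\bar\mu_i\mu_j-t}=\sum_{s=0}^\infty t^s\,\bar\mu_i^{-s-1}\mu_j^{-s-1}.$$
The series shows that $B_t$ is HPD, since the $\mu_i$ are distinct. Using $r(\lambda_j)=\bar a+t/\mu_j$, we find that
$$\big(A_t^*B_t-B_t\,r(A_t)\big)_{ij}=\frac{\bar\mu_i-t/\mu_j}{\bar\mu_i\mu_j-t}=\frac1{\mu_j}.$$
Thus $A_t^\dagger-r(A_t)$ has rank one, and so does $Q(A_t)$.

Different values of $t$ give disjoint spectra. Take the direct sum of $\kappa$ such pairs $(A_t,B_t)$ and the pair $(\operatorname{diag}S(r),I)$. ∎

## 4 The degree of the minimal polynomial

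### 4.1 Exact bounds

We now return to the six cases of [1, Theorem 4.1]. As in that paper, $b_0=q(0)$.

**THEOREM 4.1.** *Let $p$ and $q$ be coprime polynomials of degrees $\ell$ and $m$, with $n=\max(\ell,m)\ge2$. If $\operatorname{Rank}(A^\dagger q(A)-p(A))\le\kappa$, then*
$$d(A)\le D+(n+1)\kappa,$$
*where $D$ is given as follows:*

1) *if $\ell>m+1$, then $D=3\ell+2m-2$,*

2) *if $\ell=m+1$, then $D=5\ell-6$,*

3) *if $\ell<m$ and $b_0\ne0$, then $D=\min(2\ell+3m-1,\ 5m-5)$,*

4) *if $\ell<m-1$ and $b_0=0$, then $D=2\ell+3m-3$,*

5) *if $\ell=m-1$ and $b_0=0$, then $D=\min(5m-5,\ m^2-1)$,*

6) *if $\ell=m$, then $D=5m-5$.*

*In each case, for all such $\ell$ and $m$ and all $\kappa\ge0$, equality holds for some $p$, $q$, $B$ and some nonsingular, diagonalizable $A$.*

*Proof.* By Theorems 3.1 and 3.2, it suffices to prove that $|S(r)|\le D$, and to find $r$ with $|S(r)|=D$, with $0\notin S(r)$, and with a finite attracting fixed point.

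The map $f$ has $2n-2$ critical points, counted with multiplicity. By Lemma 2.1, it has at most $5n-5$ fixed points. If $k=|\ell-m|\ge2$, then infinity is a critical point of local degree $k$. There are then at most $2n-k$ distinct critical points, and so at most $5n-2k-1$ fixed points.

The examples below are obtained by Möbius conjugation from the maps of Section 2, or from small perturbations of them. Fixed points that are not neutral persist, with their type, under such perturbations. Each example has a finite attracting fixed point.

*Proof of 1):* Here $k=\ell-m$ and infinity is fixed, so $|S(r)|\le5\ell-2k-2=D$. For equality, take $f_{\ell,k}$ and use (3). Place $c$ at infinity, and place a point that is not fixed at the origin.

*Proof of 2):* Infinity is fixed, so $|S(r)|\le5\ell-6$. For equality, take $f_{\ell,2}$. Place a repelling fixed point at infinity, and a point that is not fixed at the origin. Then $r$ has a simple pole at infinity, as required.

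*Proof of 3):* If $\ell=m-1$, then $D=5m-5$, which is the general bound. Take $f=f_{m,2}$ and a generic point $x$. Place $x$ at infinity and $f(x)$ at the origin. Then $r$ has a simple zero at infinity, and $r(0)\ne0,\infty$.

If $k=m-\ell\ge2$, then $D=5m-2k-1$, which is the bound found above. Take $f_{m,k}$ with $c=0$, and put $f=f_{m,k}+\epsilon$ for a small $\epsilon\ne0$. The $D$ fixed points persist. The origin is critical of local degree $k$, with $f(0)=\epsilon$ and $f(\epsilon)\ne0,\epsilon$. Now move $0$ to infinity and $\epsilon$ to the origin.

*Proof of 4):* Here $k=m-\ell\ge2$, and $f$ exchanges $0$ and $\infty$. The orbit of the critical point at infinity does not converge. Hence $s\le2m-k-1$ in Lemma 2.1, and $|S(r)|\le5m-2k-3=D$. For equality, take the map of Lemma 2.2. Place its critical point of period two at infinity, and the image of that point at the origin.

*Proof of 5):* The points $0$ and $\infty$ are fixed by $f^2$ but not by $f$. Thus $|S(r)|\le m^2-1$, as well as $|S(r)|\le5m-5$.

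Suppose that $m\ge4$, so that $D=5m-5$, and take $f=f_{m,2}$. All critical orbits of $f^2$ are finite, so by Fatou's theorem no fixed point of $f^2$ has multiplier 1. Therefore $f^2$ has $m^2+1>5m-5$ distinct fixed points, and $f$ has a cycle of period two. This cycle contains no critical point. Place it at $0$ and $\infty$.

If $m=2$ or $m=3$, then $D=m^2-1=5m-7$. Take the example from 4) with degrees $m-2$ and $m$, which has this number of fixed points. Add $\epsilon z^{m-1}$ to its numerator, for a small $\epsilon\ne0$.

*Proof of 6):* The bound is the general one. For equality, take $f_{m,2}$ and place two generic points at $0$ and $\infty$. Then $r(\infty)\ne0,\infty$, so $\ell=m$. ∎

**REMARK 4.1.** *For $\kappa=0$, the values in 1), 2), 3) and 6) are known, or follow by a Möbius change of variable from ([6],[8],[9],[10],[14],[17]). We have not found the sharp statements 4) and 5) in the literature, nor any of the statements for $\kappa>0$.*

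*Liesen and Zur [12, Theorem 1.1, arXiv version] state $|S(r)|\le2\ell+3m-3$ for all $\ell<m$, and leave its sharpness open. Their count of critical points omits infinity. Theorem 4.1 shows that for $\ell<m-1$ their bound is correct and sharp when $b_0=0$, but must be raised by two when $b_0\ne0$. For example,*
$$r(z)=\frac3{3+16(1-z)^2}$$
*has $\ell=0$ and $m=2$, and $S(r)$ consists of the five points $\frac14,\ \frac34,\ 1,\ \frac1{76}(82\pm3i\sqrt{15})$.*

**REMARK 4.2.** *In [1], the degrees $\ell$ and $m$ are assumed to be the smallest possible. We do not need this assumption. Except in case 5) with $m=2$, we have $D>\ell+m$. An extremal matrix for $\kappa=0$ then determines $r$ among all rational functions with degrees at most $\ell$ and $m$, so neither degree can be lowered without raising the other.*

### 4.2 Consequences for $(\ell,m)$ recursions

In this subsection, $\ell$ and $m$ denote the lengths in the recursion. By [1, Theorem 4.2], an $(\ell,m)$ recursion exists, barring breakdown, if there are polynomials $p$ and $q$ of degrees $\ell'$ and $m'$ with
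$$\ell-\ell'\ge m-m'\ge\operatorname{Rank}Q(A).\tag{13}$$

**COROLLARY 4.1.** *Suppose that (13) holds with $p$ and $q$ coprime and $\max(\ell',m')\ge2$. Then*
$$d(A)\le\left\lfloor\frac{(\max(\ell,m)+6)^2}{4}\right\rfloor-10 .$$
*For every $\ell=m\ge3$, this bound is attained.*

*Proof.* Put $n=\max(\ell',m')$ and $\kappa=\operatorname{Rank}Q(A)$. By (13), $n+\kappa\le\max(\ell,m)$. Theorem 4.1 gives
$$d(A)\le5n-5+(n+1)\kappa=(n+1)(\kappa+5)-10,$$
and the two factors have sum at most $\max(\ell,m)+6$. If $\ell=m\ge3$, equality follows from case 6) with $\ell'=m'=\lfloor m/2\rfloor+2$ and $\kappa=m-m'$. ∎

Thus, among rational functions of degree at least two, the low rank term raises the largest $d(A)$ covered by (13) with $\ell=m$ from $5m-5$ to about $m^2/4$.

## 5 Conclusion

The sufficient condition of Barth and Manteuffel involves a rational function and a low rank correction. When the rational function has degree $n\ge2$, we have determined exactly how large the degree of the minimal polynomial can be. The rational function accounts for at most $|S(r)|\le5n-5$ of it, and each unit of rank accounts for at most $n+1$ more. For every pair of degrees with $n\ge2$, the two contributions can be maximal at the same time.

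Two questions remain. For a fixed $r$ without an attracting fixed point, we do not know when (2) can be attained. We also have no description of all matrices for which equality holds in (11). The results here concern the size of the class defined by (1), and do not address the necessity of that condition or breakdown of the recursion.
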